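# The Price of Synonym Rank: Tight Limits of Randomized Smoothing against Word Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Text-CRS measures a synonym substitution attack by the sum of the ranks of the new words in the nearest-neighbor lists of the old ones. It reports a certified radius that grows linearly with the thesaurus size. We determine how large such a radius can be, for the worst vocabulary in $\mathbb R^d$ and for certificates that hold for all texts and base classifiers at a fixed confidence level. First, noise drawn from nearest-neighbor lists cannot guarantee more than a constant radius, however long the lists are. Second, we give a different word-by-word noise that certifies radius $R$ on every vocabulary, while each noisy word has at most $\exp(O(d(\sqrt R+\log d)))$ possible originals. Third, this exponent is optimal for $d\ge2$, for $R$ above a constant and for texts of length at least $R$. The lower bound covers context-dependent noise and applies even to the Shannon entropy lost per word. Thus, with $s$ possible originals per word, the best guaranteed radius is $\Theta((\log s/d)^2)$ when $s\ge d^{Cd}$, and is bounded by a constant when $s\le d^{cd}$.

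## 1. Introduction

Text classifiers can be misled by replacing a few words with their neighbors in an embedding space [19]. Randomized smoothing [2] gives provable protection: it classifies noisy copies of the text and returns the most likely label. Stronger noise certifies a larger radius but hides more of the text from the classifier.

Zhang et al. [1] proposed an appealing way to improve this trade-off. Their framework, Text-CRS, charges the adversary $a$ units for replacing a word by its $a$-th nearest neighbor. It smooths with a staircase distribution over the $s$ nearest neighbors and obtains a radius proportional to $s$, regardless of the vocabulary and the embedding dimension.

Ranks, however, do not behave like coordinates. The list of a word's nearest neighbor need not resemble the list of the word itself. One word can be near the top of exponentially many lists (in the dimension), and a substitution of rank one can cross arbitrarily many distance scales. It is therefore unclear whether any noise can certify a rank budget while losing an amount of information that is independent of the vocabulary size.

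We show that such noise exists, and we find its optimal cost up to constant factors (Table 1).

**Table 1.** Entropy lost per word in certifying rank radius $R$ at a fixed level, for the worst $N$-word vocabulary in $\mathbb R^d$. The last row assumes $d\ge2$, $N$ and $R$ above constants, and text length at least $R$.

| Noise | Reaches every radius on every vocabulary | Loss per word |
|---|---|---|
| Drawn from the $s$ nearest neighbors [1], [3] | No (Theorem 1) | n/a |
| Masking or deletion [4], [5] | Yes | Up to $\log N$ |
| Soft clustering (Theorem 2) | Yes | $O(d(\sqrt R+\log d))$ |
| Any noise (Theorem 5) | n/a | $\Omega(\min\{\log N,\ d(\sqrt R+\log d)\})$ |

Our contributions are as follows.

- We give a vocabulary on which the staircase formula reports a radius of order $s\log s$, although one substitution of rank one changes the prediction. No other distribution on the same lists certifies more than a constant radius there.
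- We construct a sound replacement for every vocabulary. Its loss grows as $\sqrt R$ and does not depend on the vocabulary size, the text length or the spread of distances.
- We prove a matching lower bound for arbitrary noise on whole texts. A tree-shaped vocabulary forces the term $d\sqrt R$, and a grid-shaped one forces $d\log d$. Both attacks use only substitutions of rank at most two.

## 2. Preliminaries

### 2.1 Threat Model

A *vocabulary* is a finite set $V\subset\mathbb R^d$ whose points are called words. Each word $v$ lists $V$ by increasing Euclidean distance, with ties broken arbitrarily. The *rank* $a(v,w)$ is the position of $w$ in this list, starting from $a(v,v)=0$. Changing a text $x\in V^n$ into $x'$ costs
$$a(x,x')=\sum_{i=1}^n a(x_i,x_i').$$
This is the quantity $\|\delta_S\|_1$ of [1]. It need not be symmetric.

Text-CRS ranks by cosine similarity, which is Euclidean ranking on the unit sphere. Our construction therefore applies to it directly. Our examples depend on finitely many strict inequalities between distances, so they survive being shrunk and lifted to a small cap of the sphere in $\mathbb R^{d+1}$.

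### 2.2 Randomized Smoothing

A *mechanism* $M$ assigns to each $x\in V^n$ a distribution $M_x$ on an arbitrary output space. For a base classifier $h$, the smoothed classifier $g(x)$ returns the unique most probable value of $h(Z)$ for $Z\sim M_x$, and abstains on a tie. Let $p_A$ and $p_B$ be the two largest class probabilities. We fix a level $p\in(1/2,1)$ throughout. Radii are integers and logarithms are natural.

**Definition 1.** $M$ *certifies radius $R$* if, for every $h$ and $x$ with $p_A\ge p$, we have $g(x')=g(x)$ whenever $a(x,x')\le R$.

Such a mechanism satisfies
$$\mathrm{TV}(M_x,M_{x'})\le p\quad\text{whenever }a(x,x')\le R.\tag{1}$$
Indeed, let $h$ be the indicator of an event $E$. Either $M_x(E)<p$ or $M_{x'}(E)>1/2$, and in both cases $M_x(E)-M_{x'}(E)<p$. Conversely, $g(x')=g(x)$ whenever $\mathrm{TV}(M_x,M_{x'})<(p_A-p_B)/2$.

We also use the squared Hellinger distance $\mathrm{Hel}^2(P,P')=\frac12\|\sqrt P-\sqrt{P'}\|_2^2\le1$. It is subadditive over product distributions, does not increase under post-processing, and satisfies $\mathrm{TV}^2\le2\,\mathrm{Hel}^2$.

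## 3. The Cost of a Rank Certificate

### 3.1 Why Neighbor Lists Are Not Enough

With the parameters used in [1], the staircase noise replaces a word by its neighbor of rank $i<s$ with probability proportional to $e^{-\epsilon i}$, where $\epsilon=5/s$. The reported radius is at least $\frac1{2\epsilon}\log(p_A/p_B)$.

**Theorem 1.** *For every $s\ge50$ there is a vocabulary in $\mathbb R$ with the following properties.*

*(a) For some text and base classifier, the staircase formula reports a radius of at least $\frac s{10}\log(\frac s6-1)$, but an attack of cost $1$ changes the smoothed prediction.*

*(b) Let $j$ be an integer with $\log_2\frac1{1-p}<j\le n$. No mechanism that replaces each word by one of rank at most $s$ certifies radius $2j$, even if its choices depend on the whole text.*

*Proof.* See Appendix A.1. ∎

The argument in [1] treats the noise on the attacked word as a shift of the noise along the *original* word's list. A deployed defender sees only the attacked word and must use that word's list. The two distributions can have almost disjoint supports.

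### 3.2 Measuring What the Noise Hides

Theorem 1 forces us to allow noise outside the neighbor lists. The number of replacements per word is then no longer a useful cost, since mapping all words to one word certifies every radius. We count possible originals instead.

**Definition 2.** A mechanism with discrete outputs has *ambiguity at most $s$* if each output can arise from at most $s^n$ texts. For any mechanism and any distribution $\nu$ on $V$, the *loss* is
$$\mathrm{Loss}(M,\nu)=\tfrac1nH(X\mid Z),\qquad X\sim\nu^{\otimes n},\quad Z\sim M_X.$$

Ambiguity at most $s$ implies loss at most $\log s$ for every $\nu$. We prove our upper bound for ambiguity and our lower bounds for loss, so each holds for both measures.

## 4. Optimal Smoothing against Synonym Substitution

### 4.1 A Certificate for Every Vocabulary

**Theorem 2.** *There is an absolute constant $C$ such that, for every vocabulary $V\subset\mathbb R^d$ and every $R\ge1$, there are distributions $(K_v)_{v\in V}$ on $V$ with these properties:*

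1. *Each $K_v$ is supported on at most $48dR+3$ words.*
2. *Each word lies in the support of at most $\exp(Cd(\sqrt R+\log d))$ of the $K_v$.*
3. *$\mathrm{Hel}^2(K_v,K_w)\le a(v,w)/(8R)$ for all $v,w\in V$.*

*If each word $x_i$ is independently replaced by a sample from $K_{x_i}$, then for every text length and base classifier,*
$$g(x')=g(x)\quad\text{whenever}\quad a(x,x')<R\,(p_A-p_B)^2.$$

*Proof.* See Appendix A.2. ∎

The construction has two stages. A randomly shifted grid first removes each edge of the nearest-neighbor graph with probability $O(1/R)$ and leaves a graph of bounded treewidth. This contributes $O(d\log(2dR))$ to the exponent. The remaining graph is then covered by overlapping clusters whose weights fade out over a distance of order $\sqrt R$. This contributes $O(d\sqrt R)$.

### 4.2 Two Hard Vocabularies

From now on, $c,C,R_0,q_0,N_0$ denote positive constants that depend only on $p$.

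**Theorem 3 (tree vocabulary).** *For all $d\ge2$ and $R\ge R_0$, there are a vocabulary $V\subset\mathbb R^d$ with $\log|V|\le Cd\sqrt R$ and a distribution $\nu$ on $V$ with the following property. For every $n\ge R$, every mechanism on $V^n$ that certifies radius $R$ has $\mathrm{Loss}(M,\nu)\ge cd\sqrt R$.*

**Theorem 4 (grid vocabulary).** *For every integer $q\ge q_0$, there are a vocabulary $V$ of dimension at most $Cq$ with $|V|\le(3q)^q$ and a distribution $\nu$ on $V$ with the following property. For all $n\ge R\ge R_0$, every mechanism on $V^n$ that certifies radius $R$ has $\mathrm{Loss}(M,\nu)\ge cq\log q$.*

*Proof.* See Appendices A.3–A.5. ∎

Both proofs follow a random walk of cheap substitutions. If the loss is small, the noisy text yields a short list of candidates for the original. Certification forces the walk to end inside this list with a probability that is not too small. On our two vocabularies the walk spreads too quickly for that.

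### 4.3 The Tight Law

Let $\mathrm{Loss}^*(N,d,R,n)$ be the supremum, over vocabularies of at most $N$ words in $\mathbb R^d$ and distributions $\nu$ on them, of the infimum loss of a mechanism on $V^n$ that certifies radius $R$. Let $R^*(s,d)$ be the largest radius that can be certified with ambiguity at most $s$ on every vocabulary in $\mathbb R^d$ and at every text length.

**Theorem 5.** *For $d\ge2$, $N\ge N_0$ and $n\ge R\ge R_0$,*
$$\mathrm{Loss}^*(N,d,R,n)=\Theta\Big(\min\big\{\log N,\ d(\sqrt R+\log d)\big\}\Big).$$
*Moreover, for $d\ge2$, we have $R^*(s,d)=\Theta((\log s/d)^2)$ if $s\ge d^{Cd}$, and $R^*(s,d)<R_0$ if $1\le s\le d^{cd}$. All constants depend only on $p$.*

*Proof.* See Appendix A.6. ∎

Already in the plane, then, the guaranteed radius grows as $\log^2s$. When $d\ge\log N$, which is the usual regime for word embeddings, the worst vocabulary loses a constant fraction of $\log N$ per word at the constant radius $R_0$. A cheaper certificate for a real embedding must use more about it than its size and dimension.

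## 5. Algorithm and Limitations

The proof of Theorem 2 gives the following procedure.

1. **Preprocessing.** For each of $16dR+1$ grid shifts, build the pruned neighbor graph of Lemma 2 and the soft clusters of Lemma 3. Store the resulting table $(K_v)$.
2. **Training.** Train the base classifier on texts whose words are resampled from the table.
3. **Certified inference.** Estimate confidence bounds $\underline{p_A}>\overline{p_B}$ by sampling, as in [2]. Certify all attacks of cost below $R(\underline{p_A}-\overline{p_B})^2$.

Our results are theoretical, and the constants are large. The replacement words need not be close to the originals in meaning. The lower bounds concern constructed vocabularies and lost information, so they do not bound the accuracy of a particular model. They also do not cover certificates that inspect the base classifier or that hold only for selected texts.

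## 6. Related Work

**Certified defenses for text.** The rank budget comes from Text-CRS [1]. SAFER [3] gives a sound certificate in terms of the overlap between the perturbation sets of synonyms, but does not guarantee that this overlap is large. RanMASK [4] and CERT-ED [5] certify arbitrary substitutions by discarding words and make no use of ranks. Rank-based sampling also appears as a post-processing step in text privatization [16].

**Limits of randomized smoothing.** The dimension barriers of [13]–[15] concern additive noise and $\ell_p$ attacks. Here the attack is ordinal and the noise is arbitrary. We know of no earlier tight bound in this setting.

**Random decompositions of graphs.** The closest mathematical work is that of Dvořák and Sereni [6]. They split bounded-degree graphs that are planar or have bounded treewidth into pieces of size exponential in $R$, deleting each vertex with probability $1/R$. They also show that an exponent linear in $R$ is necessary on trees. Dvořák et al. [7] prove that geometric graphs can be reduced to bounded treewidth by sparse random deletions. We take from these works the two-stage plan and the weighting of a tree by levels. Applied directly, they give an exponent at least linear in $R$. We reach $\sqrt R$ with an $\ell_2$ partition of unity, a device familiar from the study of Yu's property A [17].

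**Other tools.** We use the cone argument of [10], [11], the diagonal shifts of Chan [12], and tree-partitions [8], [9]. Taking powers of a walk operator to rule out small nonexpanding sets is a standard idea; see, for example, [18].

## 7. Conclusion

At a fixed level and in the worst case over vocabularies in dimension $d\ge2$, certifying a large rank budget $R$ costs $\Theta(d(\sqrt R+\log d))$ nats per word. Independent word-by-word noise attains this bound, and context improves it by at most a constant factor. A radius linear in the thesaurus size cannot be guaranteed. It remains open how much better trained embeddings are than this worst case.

## Appendix A. Proofs

### A.1 Proof for Theorem 1

Take $V=\{-1,0\}\cup A\cup B$, where $A\subset(-1.3,-1.2)$ and $B\subset(1.1,1.15)$ each have $s+1$ points. The list of $0$ begins with $0$, then $-1$, then all of $B$. All words of rank at most $s$ from $-1$ are negative. All words of rank at most $s$ from $\min B$ are positive.

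(a) Take the one-word text $0$, and let $h$ test whether the word is negative. The staircase picks rank one with probability at most $\epsilon/(1-e^{-5})\le6/s$, and every other choice is nonnegative. Hence $p_A/p_B\ge s/6-1$. After the substitution $0\to-1$, the noisy word is always negative.

(b) Take the text $0^n$. Among the $2^j$ patterns of strict signs in the first $j$ output positions, one has probability at most $2^{-j}<1-p$. The adversary forces this pattern by writing $-1$ or $\min B$ in each of these positions, at total cost at most $2j$. This violates (1). ∎

### A.2 Proof for Theorem 2

Put $k=8R$, $m=2dk+1$ and $D=\lceil\sqrt{24k}\,\rceil$. If $|V|\le k$, map all words to one word. Otherwise, let $r(v)$ be the distance from $v$ to its word of rank $k$, and let $B_v$ be the closed ball of radius $r(v)$ about $v$.

**Lemma 1** (after [10], [11]). *For each word $w$ and each $i\ge1$, at most $5^di$ words $v\ne w$ have $a(v,w)\le i$. Each point of $\mathbb R^d$ is interior to at most $5^dk+1$ of the balls $B_v$.*

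*Proof.* A maximal $\frac12$-separated set of unit vectors has at most $5^d$ elements, by volume. So, around any point $o$, the rest of $\mathbb R^d$ splits into at most $5^d$ cones within which all angles are below $60^\circ$. If $v,v'$ lie in one cone and $|v'-o|\le|v-o|$, the law of cosines gives $|v-v'|<|v-o|$.

Hence, among $i+1$ words in one cone, the word farthest from $o$ has $i$ other words strictly closer to it than $o$ is. Taking $o=w$ proves the first claim. Taking $i=k$ proves the second, where the extra $1$ allows for a word located at $o$. ∎

Let $\lambda(v)$ be the least power of two exceeding $2m\,r(v)$, so that $\lambda(v)\le4m\,r(v)$. Rescale $V$ so that all $\lambda(v)\le1$. For $0\le j<m$, a *$j$-cube* is a half-open dyadic cube of side between $\min_v\lambda(v)$ and $1$, translated by $\frac jm(1,\dots,1)$. Let $C_j(v)$ be the $j$-cube of side $\lambda(v)$ that contains $v$. Call $v$ *$j$-good* if $B_v\subseteq C_j(v)$.

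Define a graph $G_j$ on $V$ as follows. Join each $j$-good word $v$ to each $w$ with $1\le a(v,w)\le k$ by an edge of length $\lceil\sqrt{a(v,w)}\,\rceil$. If an edge is created twice, keep the smaller length.

**Lemma 2.** *(a) Each word is $j$-good for all but at most $d$ values of $j$.*

*(b) $G_j$ has treewidth less than $\tau=(5^dk+1)(9m\sqrt d)^d$.*

*(c) Every ball of radius $D$ in $G_j$ has at most $B=36^{dD}$ vertices.*

*Proof.* (a) Write $\lambda=\lambda(v)=2^{-e}$. In each coordinate, the walls of the $j$-cubes of side $\lambda$ lie at the points of $\frac\lambda m(2^ej+m\mathbb Z)$. Since $m$ is odd, these are disjoint subsets of $\frac\lambda m\mathbb Z$ for different $j$. The projection of $B_v$ has length $2r(v)<\lambda/m$, so it meets a wall for at most one $j$. Sum over the $d$ coordinates.

(b) The $j$-cubes form a forest under inclusion. Let $T_v$ consist of the $j$-cubes that lie inside $C_j(v)$ and meet $B_v$. This is a subtree with root $C_j(v)$.

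Consider an edge created from a good word $v$ to a word $w$. Then $w\in B_v\subseteq C_j(v)$, so the cubes $C_j(v)$ and $C_j(w)$ are nested. If $r(w)\le r(v)$, then $C_j(w)\in T_v\cap T_w$. Otherwise $v\in B_w$, and $C_j(v)\in T_v\cap T_w$. The subtrees $T_v$ therefore define a tree decomposition of $G_j$.

To bound its bags, fix a cube $S$ of side $\lambda$ and put $r_0=\lambda/(4m)$. If $S\in T_v$, then $r(v)\ge r_0$ and $B_v$ meets $S$. Shrinking $B_v$ towards a common point shows that $B_v$ contains an open ball of radius $r_0$ lying within distance $2r_0$ of $S$. This ball contains a point of $(r_0/\sqrt d)\mathbb Z^d$. At most $((4m+4)\sqrt d+1)^d\le(9m\sqrt d)^d$ such points lie within distance $2r_0$ of $S$. By Lemma 1, each serves at most $5^dk+1$ words $v$.

(c) By Lemma 1, a vertex has at most $(5^d+1)\ell^2\le18^{d\ell}$ incident edges of length $\ell$. There are $2^D$ sequences of positive integers with sum at most $D$, counting the empty one. Each is the length sequence of at most $18^{dD}$ walks from a given vertex. ∎

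We now use Theorem 1 of Wood [8]. It states that a graph of treewidth $\mathrm{tw}\ge1$ and maximum degree $\Delta\ge1$ has a vertex partition into parts of size less than $\frac52(\mathrm{tw}+1)(\frac72\Delta-1)$ whose quotient graph is a forest. Two parts are adjacent in the quotient exactly when an edge joins them.

**Lemma 3.** *Let $G$ be a graph with positive edge lengths and treewidth less than $\tau$, whose balls of radius $D$ have at most $B$ vertices. There are a partition $\mathcal A$ of its vertices and distributions $\kappa_v$ on $\mathcal A$ with these properties. Each $\kappa_v$ is supported on at most three sets, each set lies in at most $81\tau^2B^6$ supports, and*
$$\mathrm{Hel}^2(\kappa_v,\kappa_w)\le3\,\mathrm{dist}_G(v,w)^2/D^2.$$

*Proof.* Let $G^+$ join all pairs of vertices at distance at most $D$. Its maximum degree is at most $B$. Replace each bag of a tree decomposition of $G$ by its $D$-neighborhood. Balls in $G$ are connected, so the result is a tree decomposition of $G^+$ with bags of size at most $\tau B$. Wood's theorem gives a partition of $G^+$ with a forest quotient and parts of size at most $9\tau B^2$. (If $G^+$ has no edges, use singletons.)

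Root each tree of the forest. Form $\mathcal A$ by keeping each root part and merging each family of siblings into one set. A part has at most $9\tau B^3$ children. So each $A\in\mathcal A$ has at most $81\tau^2B^5$ vertices, and its $D$-neighborhood has at most $81\tau^2B^6$. The ball of radius $D$ about a vertex meets only its own part, the parent of that part, and its children. It therefore meets at most three sets of $\mathcal A$.

Define
$$f_v(A)=\max\{0,\ 1-\mathrm{dist}_G(v,A)/D\},\qquad \kappa_v(A)=f_v(A)^2/\|f_v\|_2^2.$$
Then $\|f_v\|_2\ge1$. The vectors $f_v$ and $f_w$ differ in at most six coordinates, each by at most $\mathrm{dist}_G(v,w)/D$. The vector $\sqrt{\kappa_v}$ is the nearest point to $f_v$ in the unit ball, and projection onto a convex set is $1$-Lipschitz. The Hellinger bound follows. ∎

*Proof of Theorem 2.* Apply Lemma 3 to each $G_j$ to obtain $\mathcal A_j$ and $\kappa^j_v$. Fix a representative word in each set of each $\mathcal A_j$. To sample from $K_v$, draw $j$ uniformly, draw $A\sim\kappa_v^j$, and output the representative of $A$.

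The support of $K_v$ has at most $3m=48dR+3$ words. A word represents at most one set for each $j$, so it lies in at most $81m\tau^2B^6$ supports. The logarithm of this number is $O(d\log(2dR)+d\sqrt R)=O(d(\sqrt R+\log d))$.

Property 3 is trivial unless $1\le a\le k$, where $a=a(v,w)$. In that case $\mathrm{dist}_{G_j}(v,w)\le2\sqrt a$ whenever $v$ is $j$-good. The output is a function of $(j,A)$, so
$$\mathrm{Hel}^2(K_v,K_w)\le\frac1m\sum_j\mathrm{Hel}^2(\kappa^j_v,\kappa^j_w)\le\frac dm+\frac{12a}{D^2}\le\frac1{2k}+\frac a{2k}\le\frac a{8R}.$$
For texts, subadditivity gives $\mathrm{TV}(M_x,M_{x'})\le\frac12\sqrt{a(x,x')/R}$. This is less than $(p_A-p_B)/2$ inside the stated radius. ∎

### A.3 A Random Walk Bound for Arbitrary Mechanisms

A *linked chain* in $V$ is a reversible Markov chain $Q$ on a subset of $V$, with positive stationary law $\nu$, that has the following property. For all $u\ne u'$ with $Q(u,u')>0$, some word $y\in V$ satisfies $a(y,u)\le2$ and $a(y,u')\le2$. We fix one such $y$ for each unordered pair and call it the *link* of the pair.

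For $n\ge R\ge2$, put
$$\eta=\frac{1-p}4,\qquad\beta=2\log\frac1\eta,\qquad\rho=\frac{\eta R}{2n},\qquad T_1=\Big(1-\frac\rho2\Big)I+\frac\rho2Q.$$
Thus $t$ steps of $T_1$ amount to $J\sim\mathrm{Bin}(t,\rho/2)$ steps of $Q$.

**Lemma 4.** *Let $Q$ be a linked chain, let $W\sim\nu$, and let $W'$ be the result of $t\ge1$ steps of $T_1$ from $W$. Suppose that there is a side variable $\omega$ such that, with probability at least $1-\gamma$ over $(W,\omega)$, the conditional law of $W'$ has no atom larger than $e^{-\Lambda}$. Suppose also that*
$$\max\{2\sqrt\gamma,\ e^{-\Lambda/4}\}\le\tfrac12e^{-\beta t/n}.\tag{2}$$
*Then every mechanism on $V^n$ that certifies radius $R$ has $\mathrm{Loss}(M,\nu)\ge\eta\Lambda/4$.*

*Proof.* Suppose that the loss is smaller. We write sums over outputs $z$. For continuous outputs these are integrals of densities with respect to $\sum_xM_x$. Define
$$\mathcal L_z=\{x:\Pr(X=x\mid Z=z)\ge e^{-n\Lambda/4}\},\qquad F_z(x)=\sqrt{M_x(z)}\;\mathbf 1[x\in\mathcal L_z].$$
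Then $|\mathcal L_z|\le e^{n\Lambda/4}$. Markov's inequality, applied to $-\log\Pr(X\mid Z)$, gives $\Pr(X\notin\mathcal L_Z)\le\eta$. In $L^2(\nu^{\otimes n})$ we have $\sum_z\|F_z\|^2\le1$. Let $T=T_1^{\otimes n}$.

**Claim 1.** $\sum_z\langle F_z,T^tF_z\rangle\ge e^{-\beta t}$.

Independently for each position $i$, form a set $E_i$. With probability $\rho$, draw $X_i^+\sim Q(X_i,\cdot)$ and put $E_i=\{X_i,X_i^+\}$. Otherwise put $E_i=\{X_i\}$. By reversibility, given $E=(E_i)_i$, the words $X_i$ are independent and uniform on the sets $E_i$. Resampling $X$ given $E$ is therefore one step of $T$. It follows that $T$ is self-adjoint and positive semidefinite, with
$$\langle F,TF\rangle=\mathbb E\big[\mathbb E[F(X)\mid E]^2\big].$$

Let $Y_i$ be the link of $E_i$ if $|E_i|=2$, and its only element otherwise. The text $Y$ is a function of $E$, and $\mathbb E\,a(Y,X)\le2\rho n=\eta R$. Hence $a(Y,X)\le R$ with probability at least $1-\eta$. By (1) and the inequality $\sqrt{uv}\ge\min\{u,v\}$,
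$$\mathbb E\sum_z\sqrt{M_Y(z)}\,F_z(X)\ge\mathbb E[1-\mathrm{TV}(M_Y,M_X)]-\Pr(X\notin\mathcal L_Z)\ge(1-p-\eta)-\eta\ge\eta.$$
Condition on $E$ and apply Cauchy–Schwarz, using $\sum_zM_Y(z)=1$. This gives $\sum_z\langle F_z,TF_z\rangle\ge\eta^2$.

The spectral measures of the $F_z$ under $T$ add up to a measure on $[0,1]$ of mass at most one. Put the missing mass at $0$ and apply Jensen's inequality to $\lambda\mapsto\lambda^t$. The result is the lower bound $\eta^{2t}=e^{-\beta t}$.

**Claim 2.** $\sum_z\langle F_z,T^tF_z\rangle\le(2\sqrt\gamma)^n+e^{-n\Lambda/4}$.

Let $X'$ result from $t$ steps of $T$ from $X$. Generate its coordinates independently, together with their side variables $\omega_i$. Given $X$, draw $Z\sim M_X$ independently of all of these. The pair $(X,X')$ is exchangeable, and
$$F_z(x)F_z(x')\le\tfrac12M_x(z)\mathbf 1[x'\in\mathcal L_z]+\tfrac12M_{x'}(z)\mathbf 1[x\in\mathcal L_z].$$
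So the sum in the claim is at most $\Pr(X'\in\mathcal L_Z)$.

Except with probability at most $2^n\gamma^{n/2}$, the atom bound holds in at least half of the positions. In that case, given $X$, the $\omega_i$ and $Z$, every value of $X'$ has probability at most $e^{-n\Lambda/2}$. Multiplying by $|\mathcal L_Z|$ proves the claim.

By (2), the bound in Claim 2 is at most $2^{1-n}e^{-\beta t}<e^{-\beta t}$. This contradicts Claim 1. ∎

### A.4 Proof for Theorem 3

**The vocabulary.** Let $b=\max\{2,\lfloor e^{(d-1)/100}\rfloor\}$, so that $\log b=\Theta(d)$. Let $e_1$ be the first basis vector. There are unit vectors $w_1,\dots,w_b\perp e_1$ with pairwise inner products at most $1/5$. For $b=2$, take opposite vectors. Otherwise take normalized random sign vectors, for which each pair fails with probability at most $e^{-(d-1)/50}$.

The unit vectors $\xi_i=\frac14e_1+\frac{\sqrt{15}}4w_i$ satisfy $\langle\xi_i,e_1\rangle=\frac14$ and $\langle\xi_i,\xi_j\rangle\le\frac14$ for $i\ne j$. Choose orthogonal maps $O_i$ with $O_ie_1=\xi_i$, and define
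$$V_0=\{0\},\qquad V_{L+1}=\{0\}\cup\{\xi_1,\dots,\xi_b\}\cup\bigcup_{i=1}^b\Big(2\xi_i+\tfrac1{100}O_iV_L\Big).$$
By induction, every $v\in V_L$ has $|v|\le3$ and $\langle v,e_1\rangle\ge0$. Regard $0$ as a root with children $2\xi_i$, and regard $\xi_i$ as the link of the edge between them. Recursively, $V_L$ consists of the nodes of a complete $b$-ary tree of depth $L$ and one link for each edge. Thus $|V_L|\le4b^L$.

We claim that the two endpoints of each edge are at distance at most one from its link, and are strictly closer to it than all other words. The link $\xi_i$ is at distance one from $0$ and from $2\xi_i$. Every other point of the $i$-th copy is farther, since for $v\in V_L\setminus\{0\}$,
$$\big|\xi_i+\tfrac1{100}O_iv\big|^2=1+\tfrac1{50}\langle e_1,v\rangle+10^{-4}|v|^2>1.$$
For $j\ne i$ we have $|\xi_i-\xi_j|^2\ge3/2$ and $|\xi_i-2\xi_j|\ge2$, so the other new links and the other copies are also farther. Finally, a link inside a copy is within $1/100$ of its endpoints and at distance at least $0.9$ from every word outside that copy. The claim follows by induction.

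**The chain.** Take $L=\lceil10^4\sqrt R\,\rceil$, so that $\log|V_L|=O(d\sqrt R)$. A step of $Q$ draws a fair sign. On $-1$ it moves to the parent, and on $+1$ it moves to a uniformly random child. It stays in place if the move is impossible. This is a linked chain, reversible for $\nu(u)=b^{-\mathrm{depth}(u)}/(L+1)$. Under $\nu$ the depth is uniform on $\{0,\dots,L\}$.

Take $t=\lfloor n/(2\beta)\rfloor$. For $R_0\ge2\beta$ we have $t\ge1$, and $\mu=\mathbb EJ$ satisfies $\eta R/(16\beta)\le\mu\le R$. Let $\omega$ consist of $J$ and the $J$ signs, with partial sums $S_0=0,\dots,S_J$. Put $\ell=\lfloor\sqrt\mu/1000\rfloor$. We exclude three events.

1. The event $\max_i|S_i|\ge16\sqrt R$ has probability at most $1/256$, by Kolmogorov's inequality.
2. The depth of $W$ is within $16\sqrt R$ of $0$ or $L$ with probability at most $34\sqrt R/L\le1/256$.
3. The event $S_J-\min_iS_i<\ell$ has probability at most $1/128$ when $R_0$ is large.

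To verify the third bound, note that given $J$, time reversal shows that $S_J-\min_iS_i$ has the law of $\max_iS_i$. By the reflection principle, the conditional probability of the event is at most $\Pr(|S_J|\le\ell\mid J)\le(2\ell+1)/\sqrt J$. Chebyshev's inequality gives $\Pr(J<\mu/2)\le4/\mu$. The total is at most $4/\mu+(2\ell+1)\sqrt{2/\mu}$, which is below $1/128$ for large $\mu$.

Outside these events the walk never visits the root or a leaf. Identify nodes with strings over $[b]$, so that a step deletes or appends a symbol. The last $\ell$ symbols of $W'$ were appended at distinct steps determined by $\omega$. Given $(W,\omega)$, they are independent and uniform. So the atom bound of Lemma 4 holds with $\gamma=1/64$ and $\Lambda=\ell\log b=\Omega(d\sqrt R)$.

The right side of (2) is at least $\frac12e^{-1/2}>\frac14$. Hence (2) holds for large $R_0$, and Lemma 4 completes the proof. ∎

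### A.5 Proof for Theorem 4

**The vocabulary.** Call the points of $[q]^q$ *sites*, and call pairs of sites at $\ell_\infty$-distance one *edges*. Sites and edges together are *objects*. There are at most $(3q)^q$ of them. Give a site $u$ the base point $\phi(u)=u/\sqrt q$, and give an edge the base point of one of its endpoints. Adjacent sites have base points at distance at most one.

An integer vector in $\mathbb Z^q$ of Euclidean norm at most $10\sqrt q$ has $\ell_1$-norm at most $10q$. There are at most $2^q\binom{11q}q\le2^{12q}$ such vectors, and each base point carries at most $3^q$ objects. Greedy coloring with $2^{14q}$ colors therefore gives different colors to any two objects whose base points are within distance $10$.

Random sign vectors in dimension $O(q)$ give one unit vector for each color, with pairwise inner products at most $1/400$ in absolute value. Let $\chi(o)$ be the vector for the color of an object $o$. For objects of distinct colors and coefficients with $\sum|\alpha_i|\le10$,
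$$\Big|\ \big|\textstyle\sum_i\alpha_i\chi(o_i)\big|^2-\sum_i\alpha_i^2\ \Big|\le\tfrac14.\tag{3}$$
The words of $V$ are
$$\big(\phi(u),\ \chi(u)\big)\ \text{ for sites }u,\qquad\big(\phi(f),\ \chi(u)+\chi(u')+3\chi(f)\big)\ \text{ for edges }f=\{u,u'\}.$$

Fix an edge $f$. By (3), its squared distance to either endpoint lies in $[9.75,\,11.25]$. An object whose base point is more than $4$ from $\phi(f)$ is at squared distance more than $16$. For any remaining object, all objects that appear in the difference of the second components have base points within $5$ of $\phi(f)$. Distinct ones thus have distinct colors. By (3), the squared distance is at least $11.75$ for a site and at least $17.75$ for an edge. So the words are distinct, and each edge is a link for its endpoints.

**The chain.** In one step of $Q$, each coordinate of a site independently moves by $+1$ or $-1$ with probability $1/4$ each. A move out of $[q]$ is suppressed. This is a linked chain, and $\nu$ is uniform on the sites.

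For one coordinate, the nonconstant orthonormal eigenvectors are $x\mapsto\sqrt{2/q}\,\cos(\pi i(x-\frac12)/q)$ for $1\le i<q$. Their eigenvalues are $\cos^2(\pi i/2q)\le e^{-(\pi i/2q)^2}$. Every $j$-step transition probability of one coordinate is therefore at most
$$\frac1q+\frac2q\sum_{i\ge1}e^{-j(\pi i/2q)^2}\le\frac1q+\frac2{\sqrt{\pi j}}.$$
For $j\ge q$, every entry of $Q^j$ is thus at most $(3/\sqrt q)^q$.

Take $t=qn$ and $\omega=J$, so that $\mu=\mathbb EJ=q\eta R/4$. If $R\ge64(\beta+2)/\eta$, then $\mu/2\ge q$. The Chernoff bound gives $\Pr(J<q)\le\gamma:=e^{-q\eta R/32}$, and $2\sqrt\gamma\le\frac12e^{-\beta q}$. Put $\Lambda=q\log(\sqrt q/3)$. For $q\ge q_0$ we also have $e^{-\Lambda/4}\le\frac12e^{-\beta q}$. So (2) holds, and Lemma 4 gives loss $\Omega(q\log q)$. ∎

### A.6 Proof for Theorem 5

**Upper bound.** The loss never exceeds $\log N$. If $p_A\ge p$, then $p_A-p_B\ge2p-1$. So Theorem 2, with parameter $\lceil2R/(2p-1)^2\rceil$, certifies any radius $R\ge1$ with ambiguity $\exp(O(d(\sqrt R+\log d)))$.

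**Lower bound.** We may use vocabularies of smaller dimension, and a mechanism that certifies radius $R$ certifies every smaller radius. Choose $N_0$ large enough to accommodate the vocabulary of Theorem 3 for $(2,R_0)$ and that of Theorem 4 for $q_0$.

Increase a pair $(d',R')$ from $(2,R_0)$ towards $(d,R)$, one unit at a time, for as long as the size bound of Theorem 3 stays at most $N$. Each step at most doubles $d'\sqrt{R'}$. The last pair therefore gives loss $\Omega(\min\{\log N,\ d\sqrt R\})$.

If $d\ge Cq_0$, take the largest $q$ with $Cq\le d$ and $(3q)^q\le N$. Theorem 4 then gives loss $\Omega(\min\{\log N,\ d\log d\})$. If $d<Cq_0$, this bound already follows from the previous one. The larger of the two bounds has the claimed order.

**The radius $R^*$.** Suppose that $R^*(s,d)\ge R\ge R_0$. The lower bound with $N$ large gives $\log s=\Omega(d(\sqrt R+\log d))$. This is impossible when $s\le d^{cd}$ for small enough $c$, and in general it implies $R=O((\log s/d)^2)$. Conversely, when $s\ge d^{Cd}$ for large enough $C$, the upper bound certifies a radius of order $(\log s/d)^2$ with ambiguity at most $s$. ∎
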